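# Multilateration of Arbitrary Networks without the Distance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric dimension $\beta$ of a network is the least number of landmarks whose distances identify every node. The Information Content Heuristic approximates it within the best possible factor, $(1+o(1))\ln n$, but requires all pairwise distances and cubic time. We show that, for every fixed $\varepsilon>0$, the factor $(1+\varepsilon)\ln n+O_\varepsilon(1)$ can be attained on every connected graph with an expected $O_\varepsilon(\beta\log n)$ breadth-first searches and linear memory. The expected running time is therefore $O_\varepsilon(\beta m\log n)$ on a graph with $m$ edges. The algorithm never errs and certifies the quality of its output. We prove that the number of searches is optimal up to a constant factor, that randomization is necessary, and that a polynomial improvement of the running time on sparse graphs would refute the $k$-Cycle Hypothesis. On a wide range of Stochastic Block Models, a version of the algorithm comes within a constant factor of the optimum without knowing the communities or the edge probabilities.

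**Key words.** approximation algorithm, metric dimension, multilateration, resolving set, stochastic block model, Tsallis entropy

**AMS subject classifications.** 05C12, 05C80, 68Q17, 68W20, 68W25

## 1. Introduction

A surveyor can recover her position from her distances to three non-collinear beacons, and placing such beacons takes no effort. In a network, deciding where the beacons should go is the whole difficulty.

Let $G=(V,E)$ be a connected graph with $n$ nodes, $m$ edges, and distance matrix $\mathbf D$. A node $r$ *distinguishes* $u$ and $v$ if $\mathbf D(u,r)\ne\mathbf D(v,r)$. A set $R\subseteq V$ *resolves* $G$ if every two nodes are distinguished by some member of $R$. The least size of such a set is the *metric dimension* $\beta=\beta(G)$ [10, 17]. Resolving sets are used in navigation, source localization, and the numerical representation of symbolic data [13, 18]. Once $R$ is known, $|R|$ breadth-first searches give every node its own vector of distances.

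Finding a small $R$ has been far more expensive. Computing $\beta$ is NP-hard, and greedy set cover approximates it within about $2\ln n$ [13]. The Information Content Heuristic (ICH) was introduced by Berman, DasGupta and Kao [3] and adapted to graphs by Hauptmann, Schmied and Viehmann [11]. It achieves the ratio $(1+o(1))\ln n$, and no polynomial algorithm achieves $(1-\varepsilon)\ln n$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ [11]. However, the ICH takes $O(n^3)$ time after all of $\mathbf D$ has been computed. Cubic greedy methods remain in use in recent work [15].

This cost led Tillquist and Lladser [19] to give up arbitrary inputs and study the Stochastic Block Model (SBM). We write $G\sim\mathrm{SBM}(n;C,P)$ when $C$ partitions the nodes into communities $V_1,\dots,V_c$, and nodes of $V_i$ and $V_j$ are joined independently with probability $P(i,j)$. Their algorithm MINE uses $C$ and $P$ to decide how many random landmarks to draw from each community. It is very fast, but it requires the model and its parameters. The upper bounds known for Erdős–Rényi graphs [4, 7] also come from random landmarks and rely on the model.

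In this manuscript we show that speed requires no model. Our algorithm, SPLIT, approaches the ratio of the ICH on every graph using $O(\beta\log n)$ searches (Theorem 3.2 and Corollary 3.3). Up to a constant, this is the cost of computing the distance vectors for a resolving set of the guaranteed size. The time is nearly linear whenever $\beta$ is polylogarithmic. We then prove matching lower bounds: unconditional ones for the number of searches (Theorems 4.1 and 4.2), and a conditional one for the running time (Theorem 4.3). Finally, we show that SPLIT achieves a constant ratio on block models with unknown parameters, even with polynomially many communities (Corollary 5.2).

The closest techniques come from set cover. Sen and Muralidhara [16] obtain a logarithmic ratio from $O(\mathrm{OPT}\log^2n)$ queries and apply it to network discovery, and Indyk et al. [12] study set cover in sublinear time. SPLIT learns a distribution on landmarks while sampling from it, as does the LearnOrCover algorithm of Gupta, Kehne and Levin [9]. Its analysis uses a product potential of the kind introduced by Grigoriadis and Khachiyan [8] and developed by Koufogiannakis and Young [14]. Applied to pairs of nodes, these ideas lead to a logarithmic ratio, but the underlying relaxation loses a factor of about $2\ln n$. To reach the optimal constant we replace pairs by an entropy that is subadditive and can be observed on samples of bounded size.

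## 2. Entropy of Small Samples

As in [19], we work with a general matrix. Let $\mathbf M$ be an $n\times n$ matrix with distinct rows, $n\ge2$. A set $R$ of columns partitions the rows into *classes* of rows that agree on $R$. It *resolves* $\mathbf M$ if all classes are singletons, and $\beta(\mathbf M)$ is the least size of a resolving set. Thus $\beta(G)=\beta(\mathbf D)$.

The *fractional metric dimension* $\beta_f(\mathbf M)$ [5] is the minimum of $\sum_r y_r$ over all $y\ge0$ such that
$$\sum_{r:\,\mathbf M(u,r)\ne\mathbf M(v,r)}y_r\ge1\qquad\text{for all }u\ne v.$$
Clearly $\beta_f\le\beta$.

Fix $0<\theta\le1$ and let $\varphi(s):=s^{1+\theta}-s$. This function is increasing for $s\ge1$, with $\varphi(1)=0$ and $\varphi(2)\ge\theta$. Suppose that column $r$ splits a set $T$ of at least two rows into parts $T_1,T_2,\dots$ according to their entries. The *gain* of $r$ on $T$ is
$$g_T(r):=1-\frac{\sum_j\varphi(|T_j|)}{\varphi(|T|)}.$$

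For a discrete random variable $X$ with law $p$, put $h(X):=1-\sum_xp(x)^{1+\theta}$. Up to normalization this is the Tsallis entropy, a concave function of $p$. Let $h_T(r)$ be its value for $\mathbf M(u,r)$, with $u$ uniform in $T$. Then
$$g_T(r)=\frac{h_T(r)}{1-|T|^{-\theta}}.\tag{2.1}$$
The two formulas together show that $0\le g_T(r)\le1$.

Our first lemma rests on the subadditivity of $h$. This is classical [6], and we include the short proof.

**Lemma 2.1.** *If $B$ resolves $\mathbf M$ and $|T|\ge2$, then $\sum_{r\in B}g_T(r)\ge1$.*

*Proof.* For any $X$ and $Y$,
$$h(X,Y)-h(X)=\sum_xp(x)^{1+\theta}h(Y\mid X=x)\le\sum_xp(x)h(Y\mid X=x)\le h(Y),$$
where the last step uses concavity. If $u$ is uniform in $T$, then $(\mathbf M(u,r))_{r\in B}$ is uniform on $|T|$ values. Hence $1-|T|^{-\theta}\le\sum_{r\in B}h_T(r)$, and (2.1) gives the claim. $\square$

In what follows, $0<\varepsilon\le1/4$. We use two settings of $\theta$ and of a sample size $K$:

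- the *sharp version*, with $\theta=\varepsilon$ and $K=\lceil\varepsilon^{-1/\varepsilon}\rceil$;
- the *pair version*, with $\theta=1$ and $K=2$.

The next result says that a gain observed on a small sample is, on average, also present in the whole class.

**Lemma 2.2.** *Let $|Q|\ge2$, and let $T$ be a uniformly random subset of $Q$ of size $\min\{K,|Q|\}$. In either version, every column $r$ satisfies $(1-\varepsilon)\,\mathbb E\,g_T(r)\le g_Q(r)$.*

*Proof.* If $|Q|\le K$, then $T=Q$. In the pair version, both $\mathbb E\,g_T(r)$ and $g_Q(r)$ equal the fraction of pairs in $Q$ that $r$ distinguishes.

It remains to consider the sharp version with $|Q|>K$. The empirical law of column $r$ on $T$ has mean equal to its empirical law on $Q$. Concavity gives $\mathbb E\,h_T(r)\le h_Q(r)$. Since $K^{-\theta}\le\varepsilon$, equation (2.1) yields
$$(1-\varepsilon)\,\mathbb E\,g_T(r)\le\mathbb E\,h_T(r)\le h_Q(r)\le g_Q(r).\qquad\square$$

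Neither of the two familiar potentials can replace the sharp version. Shannon entropy, which underlies the ICH, fails Lemma 2.2 because a sample shows at most $\ln K$ of the $\ln|Q|$ units to be removed. Pair counts only compare a solution with $\beta_f$. In $G_{n,p}$ with fixed $p$ and $\sigma=2p(1-p)$, uniform weights give $\beta_f\le(1+o(1))/\sigma$, whereas $\beta\sim-2\ln n/\ln(1-\sigma)$ [4]. For small $p$, the quotient $\beta/\beta_f$ is therefore close to $2\ln n$.

## 3. Resolvability of Arbitrary Networks

For a set $R$ of columns, define
$$\Phi(R):=\sum_Q\varphi(|Q|),$$
where $Q$ ranges over the classes of $R$. Then $\Phi(R)=0$ if $R$ resolves $\mathbf M$, and $\Phi(R)\ge\theta$ otherwise. Adding $r$ to $R$ lowers $\Phi$ by exactly $\sum_{|Q|\ge2}\varphi(|Q|)g_Q(r)$.

### 3.1. The SPLIT Algorithm

SPLIT (Sampling Promising Landmarks by Iterated Tests) keeps a weight on every column. In each round it reads a few rows that are still indistinguishable and rewards all the columns that tell them apart. Occasionally it draws a landmark according to the weights. It needs no estimate of $\beta$.

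**Algorithm 3.1 (SPLIT).**

1. Set $R\leftarrow\emptyset$ and $\tau\leftarrow0$. For each column $r$, set $w(r)\leftarrow1$ and $\Gamma(r)\leftarrow0$.
2. While $\Phi(R)>0$, perform the following round.
   - (a) Choose a class $Q$ with probability $\varphi(|Q|)/\Phi(R)$, and a uniformly random $T\subseteq Q$ of size $\min\{K,|Q|\}$. Read the rows in $T$.
   - (b) Independently, with probability $\varepsilon^2$, draw a column with probability proportional to $w$. Read it, add it to $R$, and refine the classes.
   - (c) For each column $r$, set $w(r)\leftarrow w(r)(1+\varepsilon g_T(r))$ and $\Gamma(r)\leftarrow\Gamma(r)+g_T(r)$. Then set $\tau\leftarrow\tau+1$.
3. Set $L\leftarrow\tau/\max_r\Gamma(r)$. If $|R|\le\big((1+\theta+8\varepsilon)\ln n+5/\varepsilon\big)L$, return $(R,L)$. Otherwise go back to step 1.

**Theorem 3.2.** *In either version, SPLIT halts almost surely and returns a resolving set $R$ of $\mathbf M$ and a number $L$ such that*
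$$L\le\beta(\mathbf M)\le|R|\le\Big((1+\theta+8\varepsilon)\ln n+\frac5\varepsilon\Big)L.$$
*The expected number of rows and columns it reads is $O\big(K\varepsilon^{-2}\beta(\mathbf M)\ln(n/\varepsilon)\big)$. In the pair version, $L\le\beta_f(\mathbf M)$, and the expected number read is $O\big(\varepsilon^{-2}\beta_f(\mathbf M)\ln(n/\varepsilon)\big)$.*

*Proof.* Call one execution of steps 1–3 a *trial*, and let $\tau\le\infty$ be its number of rounds. After $t$ rounds, write $\Phi_t$ for the potential, $W_t:=\sum_rw(r)$, and $\Gamma_t:=\max_r\Gamma(r)$. All processes below are stopped at $\tau$.

*The certificate.* Sum the inequality of Lemma 2.1, for a minimum resolving set, over the first $t\le\tau$ rounds. This gives
$$t\le\beta(\mathbf M)\,\Gamma_t.\tag{3.1}$$
In the pair version, $g_T(r)$ is the indicator that $r$ distinguishes the pair $T$. An optimal fractional solution then gives (3.1) with $\beta_f$ in place of $\beta$. This proves the upper bounds on $L$. Also $L\ge1$, since gains are at most one.

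*A supermartingale.* Let $\lambda:=\varepsilon(1-\varepsilon)$ and $Z_t:=\Phi_tW_t^\lambda$. Condition on the first $t<\tau$ rounds, and put
$$x(r):=\frac{w(r)}{W_t},\qquad\mu:=\sum_{|Q|\ge2}\frac{\varphi(|Q|)}{\Phi_t}\sum_rx(r)g_Q(r).$$
Step (b) gives $\mathbb E\,\Phi_{t+1}=\Phi_t(1-\varepsilon^2\mu)$. Step (c) gives $W_{t+1}=W_t\big(1+\varepsilon\sum_rx(r)g_T(r)\big)$. By $(1+z)^\lambda\le1+\lambda z$ and Lemma 2.2,
$$\mathbb E\,W_{t+1}^\lambda\le W_t^\lambda\Big(1+\frac{\lambda\varepsilon\mu}{1-\varepsilon}\Big)=W_t^\lambda(1+\varepsilon^2\mu).$$
Given the past, $\Phi_{t+1}$ depends only on the choices in (b), and $W_{t+1}$ only on those in (a). They are therefore conditionally independent, and $\mathbb E\,Z_{t+1}\le Z_t(1-\varepsilon^4\mu^2)\le Z_t$.

*The number of rounds.* We have $Z_0\le n^{1+\theta+\varepsilon}$. Let $\xi>0$. By the maximal inequality for nonnegative supermartingales, $\sup_tZ_t\le e^\xi Z_0$ with probability at least $1-e^{-\xi}$.

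For $t<\tau$ we have $\Phi_t\ge\theta$. Moreover $W_t\ge(1+\varepsilon)^{\Gamma_t}$, because $1+\varepsilon g\ge(1+\varepsilon)^g$ for $g\in[0,1]$. The last round raises $\Gamma_t$ by at most one. Using $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon/2)$, we conclude that with probability at least $1-e^{-\xi}$,
$$\varepsilon^2\sup_{t}\Gamma_t\le\varepsilon^2+\frac{1+\varepsilon/2}{1-\varepsilon}\Big((1+\theta+\varepsilon)\ln n+\ln\frac1\theta+\xi\Big).\tag{3.2}$$
Integrating this tail bound and applying (3.1) gives $\mathbb E\,\tau=O(\varepsilon^{-2}\beta(\mathbf M)\ln(n/\varepsilon))$. In the pair version the same holds with $\beta_f$.

*The number of landmarks.* Let $J_t$ count the draws made in step (b) during the first $t$ rounds. Then $(1+\varepsilon)^{J_t}e^{-\varepsilon^3t}$ is a nonnegative supermartingale. So, with probability at least $1-e^{-2}$,
$$|R|\le J_\tau\le(1+\varepsilon/2)\big(\varepsilon^2\tau+2/\varepsilon\big).\tag{3.3}$$
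Suppose that (3.3) holds and that (3.2) holds with $\xi=2$. Substitute $\tau=L\Gamma_\tau$ and recall that $L\ge1$. For $\varepsilon\le1/4$ and $\varepsilon\le\theta\le1$ we have $(1+\varepsilon/2)^2/(1-\varepsilon)\le1+3\varepsilon$ and $\ln(1/\theta)+2\le1/\varepsilon$. Therefore
$$\frac{|R|}L\le(1+3\varepsilon)\Big((1+\theta+\varepsilon)\ln n+\frac1\varepsilon\Big)+\Big(1+\frac\varepsilon2\Big)\Big(\varepsilon^2+\frac2\varepsilon\Big)\le(1+\theta+8\varepsilon)\ln n+\frac5\varepsilon.$$

Each trial thus succeeds with probability at least $1-2e^{-2}>1/2$. Trials are independent, so by Wald's identity the expected total number of rounds is at most $2\,\mathbb E\,\tau$. A round reads at most $K$ rows and one column, which completes the proof. $\square$

We count real arithmetic at unit cost. A row or column of $\mathbf D$ is obtained by one breadth-first search. The rest of a round takes $O(Kn)$ time and memory, since equal distances can be grouped by bucketing. Rescaling $\varepsilon$ in the sharp version gives our main result.

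**Corollary 3.3.** *For each fixed $\varepsilon>0$, a resolving set of size at most*
$$\big((1+\varepsilon)\ln n+O_\varepsilon(1)\big)\,\beta(G)$$
*can be found in any connected graph with an expected $O_\varepsilon(\beta\log n)$ breadth-first searches. The expected time is $O_\varepsilon(\beta m\log n)$, and the working memory is $O_\varepsilon(n)$. If $\mathbf D$ is given, the expected time is $O_\varepsilon(\beta n\log n)$.*

Taking $\varepsilon=(\ln\ln n)^{-1/2}$ in Theorem 3.2 gives the ratio $(1+o(1))\ln n$ with $\beta(\log n)^{1+o(1)}$ searches. For graphs with positive edge weights, Dijkstra's algorithm replaces breadth-first search. The hidden constant in the sharp version grows rapidly as $\varepsilon$ decreases. In the pair version it is polynomial in $1/\varepsilon$.

## 4. Lower Bounds

### 4.1. Number of Searches

We first consider algorithms that know the node set and learn about $G$ only by reading rows of $\mathbf D$. Their computing time is unrestricted.

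Take disjoint sets $X_i,X_i',Y_i$ of size $N$, for $1\le i\le k$, and call $X_i\cup X_i'\cup Y_i$ the $i$-th *block*. Match each $x\in X_i$ with a partner $x'\in X_i'$. Add a set $Z$ of $b:=\lceil\log_2(2kN)\rceil$ nodes. Join the nodes of $\bigcup_i(X_i\cup Y_i)$ to pairwise different subsets of $Z$, and join each $x'$ to the same subset as $x$. Add a node $o$ adjacent to all others, so that $n=3kN+b+1$. Finally, place any set of *free edges* between $X_i$ and $Y_i$, for each $i$.

Such a graph has diameter two, which has three consequences.

- The row of a node reveals only the free edges at that node.
- The set $Z\cup\{o\}$ distinguishes all pairs other than partners.
- Partners $x,x'$ are distinguished exactly by $x$, by $x'$, and by the neighbors of $x$ in $Y_i$.

Call $y\in Y_i$ *full* if it is adjacent to all of $X_i$. Let $\mathcal G(k,N)$ consist of the graphs above that have a full node in every block. These satisfy $k\le\beta\le k+b+1$.

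**Theorem 4.1.** *Fix $\alpha\ge1$ and $0<\gamma<1$. Let $k\ge b+1$ and $N\ge n^\gamma$, with $n$ large. Suppose that on every graph in $\mathcal G(k,N)$ a randomized algorithm returns, with probability at least $2/3$, a resolving set of size at most $\alpha\beta\ln n$. Then on some graph in $\mathcal G(k,N)$ it reads $\Omega_{\alpha,\gamma}(\beta\log n)$ rows in expectation.*

*Proof.* Put
$$p:=\frac{\gamma}{64\alpha},\qquad d:=\lfloor8\alpha\ln n\rfloor,\qquad t:=\Big\lfloor\frac{\ln N}{2\ln(1/p)}\Big\rfloor.$$
Independently in each block, make a uniformly random $y_i\in Y_i$ full and include every other free edge with probability $p$. We define two unlikely events for each block.

Let $E_i$ be the event that some set $S\subseteq Y_i\setminus\{y_i\}$ with $|S|\le d$ has at most $d$ non-neighbors in $X_i$. For a given $S$, the number of nodes of $X_i$ with no neighbor in $S$ is binomial. Its mean is at least $N(1-p)^d\ge Ne^{-2pd}\ge N^{3/4}$. Since $d=O(\log N)$, Chernoff's inequality gives
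$$\mathbb P(E_i)\le(N+1)^de^{-N^{3/4}/8}=o(1).$$

Say that $y\in Y_i$ is *named* in either of two cases:

- its row is among the first $t$ rows read in block $i$;
- the algorithm reads at most $t$ rows of that block and outputs at most $d$ of its nodes, one of which is $y$.

At most $t+d$ nodes of $Y_i$ are named in any run. Let $F_i$ be the event that $y_i$ is named.

Fix the algorithm's random choices and the other blocks. Let $\mathbb P_y$ be the law of block $i$ given $y_i=y$. Let $\mathbb P_0$ be the law in which all its free edges have probability $p$. Stop the run when it halts, asks for the row of $y$, or asks for a $(t+1)$-st row of the block. The transcript up to this point determines whether $y$ is named, and it reveals at most $t$ free edges at $y$. Its probability under $\mathbb P_y$ is therefore at most $p^{-t}$ times its probability under $\mathbb P_0$. It follows that
$$\mathbb P(F_i)\le\frac{p^{-t}}N\sum_{y\in Y_i}\mathbb P_0(y\text{ is named})\le\frac{t+d}{\sqrt N}=o(1).$$

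By Markov's inequality, with probability at least $1/2$ the algorithm succeeds and $E_i\cup F_i$ occurs for at most $k/4$ blocks. Since $\beta\le2k$, at most $k/4$ blocks then contain more than $d$ nodes of the output $R$.

Consider any of the remaining blocks, of which there are at least $k/2$. If $y_i\notin R$, the failure of $E_i$ leaves more than $d$ nodes $x\in X_i$ with no neighbor in $R\cap Y_i$. Each of them forces $x$ or $x'$ into $R$, which is impossible. Hence $y_i\in R$. As $F_i$ fails, more than $t$ rows of the block were read. The expected number of rows read is thus at least $kt/4=\Omega(\beta\log n)$. $\square$

The number of searches in Corollary 3.3 is therefore optimal up to a constant, for metric dimensions ranging from order $\log n$ to order $n^{1-\gamma}$. Without randomness, essentially no saving is possible. An analogous separation is known for matrix games [8].

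**Theorem 4.2.** *Suppose that a deterministic algorithm returns a resolving set $R$ on every graph in $\mathcal G(1,N)$. Then, on one of these graphs, the number of rows read plus $|R|$ is at least $N=(1/3-o(1))n$, although $\beta=O(\log n)$.*

*Proof.* When a row in $X_1$ is read, declare all undecided free edges at that node present. When a row in $Y_1$ is read, declare all undecided free edges at that node absent. Any unread node of $Y_1$ can still be made full. So, while fewer than $N$ rows have been read, the answers agree with a graph in $\mathcal G(1,N)$. If an $N$-th row is requested, we are done.

Otherwise the algorithm halts. Suppose that the number of rows read plus $|R|$ is less than $N$. Then there are an unread $y\in Y_1\setminus R$ and an unread $x\in X_1$ with $x,x'\notin R$. Make $y$ full and declare all other undecided edges absent. The only neighbor of $x$ in $Y_1$ is now $y$. Thus $R$ does not distinguish $x$ and $x'$, a contradiction. $\square$

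### 4.2. Running Time

An algorithm with access to the edges might avoid breadth-first search altogether. We show that this is unlikely to help by a polynomial factor. The *$k$-Cycle Hypothesis* [2] asserts that for every $\delta>0$ there is a length $\ell$ for which directed $\ell$-cycles cannot be detected in $O(q^{2-\delta})$ time in digraphs with $q$ arcs. We use it for randomized algorithms. The following reduction is itself unconditional.

**Theorem 4.3.** *Let $0<\gamma<1$ and $0<\delta<\min\{\gamma,1-\gamma\}$. Suppose that an algorithm runs in time $O(n^{1+\gamma-\delta})$ on connected unweighted graphs with $O(n\log n)$ edges. Suppose also that, with probability at least $2/3$, it either returns a resolving set of size at most $n^{1-\delta}$ or correctly reports that $\beta>n^\gamma$. Then, for every fixed $\ell\ge3$, directed $\ell$-cycles can be detected with bounded error in time $O(q^{2-\delta}\log q)$.*

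*Proof.* Take a digraph with $q$ arcs and no isolated nodes. Following [1], color its nodes independently and uniformly with $0,\dots,\ell-1$. Form an undirected graph $H$ with layers $0,\dots,\ell$, where layer $j$ is a copy of color class $j\bmod\ell$. Each arc from one color to the next gives an edge between the corresponding consecutive layers.

A node $v$ of color $0$ has two copies, $v^0$ and $v^\ell$. Call $v$ *cyclic* if they are at distance $\ell$ in $H$. One search tests this in $O(q)$ time. A cyclic node lies on a directed $\ell$-cycle. Conversely, if such a cycle exists, some node is cyclic with probability at least $\ell^{-\ell}$.

Divide color class $0$ into $O(q^{1-\gamma})$ batches of size at most $q^\gamma/2$. For a batch $B$, put $N:=\lceil q/|B|\rceil$ and build a graph $G_B$ in two steps.

First, add a node $o$ to $H$ and attach $N$ *gadgets* for each $v\in B$. A gadget consists of new nodes $w_1,\dots,w_\ell,u,u'$. It has the path $v^0,w_1,\dots,w_\ell,u$, and both $u$ and $u'$ are joined to $v^\ell$ and to $o$. Call the resulting graph the *core*.

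Second, attach to every core node other than the nodes $u'$ a pendant path of length $\ell$, called its *stem*. Join each $u'$ to the neighbor of $u$ on the stem of $u$, so that $u$ and $u'$ share a stem. Add a set $Z$ of $O(\log q)$ nodes. Join the far ends of the stems to pairwise different nonempty subsets of $Z$, called their *addresses*, giving the stem of $o$ all of $Z$.

The graph $G_B$ is connected, has $q\le n=O_\ell(q)$ nodes, and has $O(n\log n)$ edges. We need two facts about it.

(i) *The set $Z$ distinguishes all pairs except the pairs $\{u,u'\}$, which it does not distinguish.* Give height $0$ to $Z$, and heights $1,\dots,\ell+1$ along each stem, so that the core has height $\ell+1$. An edge changes height by at most one, and a path that descends at every step must follow a stem. A node of height $j\ge1$ is therefore at distance $j$ from the nodes of its address and farther from the rest of $Z$. Its distances to $Z$ determine its height and stem, which identify it unless it is some $u$ or $u'$. Both $u$ and $u'$ are at distance $\ell+1$ from their common address and, through $o$, at distance $\ell+2$ from the rest of $Z$.

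(ii) *In a gadget of $v$, the node $v^0$ distinguishes $u$ and $u'$ if and only if $v$ is not cyclic.* A path between core nodes that visits $Z$ has length at least $2\ell+2$. A path that avoids $Z$ can leave the core only through the shared stem neighbor of some pair $u,u'$. Give level $j$ to layer $j$ and to the nodes $w_j$. Give level $\ell+1$ to the nodes $u,u'$, and level $\ell+2$ to $o$ and to the shared stem neighbors. Edges among these nodes change level by one, so $\mathbf D(v^0,u)=\ell+1$. A path of that length from $v^0$ to $u'$ must ascend at each step. It must then pass through $v^\ell$ and remain in $H$ until that point. Such a path exists exactly when $v$ is cyclic.

If $B$ has no cyclic node, then (i) and (ii) show that $Z\cup\{v^0:v\in B\}$ resolves $G_B$. Hence $\beta(G_B)\le n^\gamma$ for large $q$.

Suppose instead that $v\in B$ is cyclic, and consider one of its gadgets together with its stems. Any path to $u$ or $u'$ from outside this set passes through $v^0$, $v^\ell$, $o$, or $Z$. All these nodes are equidistant from $u$ and $u'$, so every outside node is too. Consequently, every resolving set meets each of the $N$ gadgets of $v$, stems included.

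Now run the assumed algorithm on $G_B$. If it reports $\beta>n^\gamma$, declare that $B$ contains a cyclic node. If it returns $R$ with $|R|\le n^{1-\delta}$, then at most $n^{1-\delta}/N=O(q^{\gamma-\delta})$ nodes of $B$ have all their gadgets met by $R$. Test each of these directly.

This decides whether $B$ contains a cyclic node, with error at most $1/3$, in time $O(q^{1+\gamma-\delta})$. Take the majority of $O(\log q)$ repetitions for each batch, and repeat for $O(\ell^\ell)$ colorings. The total time is $O_\ell(q^{2-\delta}\log q)$. $\square$

With a time cutoff, SPLIT performs the task in Theorem 4.3 in time $O(n^{1+\gamma}\log^2n)$. Under the hypothesis, this exponent is optimal for every $\gamma$, even among algorithms allowed to return $n^{1-\delta}$ landmarks.

## 5. Resolvability of Random Networks with Unknown Communities

We now return to the setting of [19]. Let $\mathbf A^*$ be the adjacency matrix of $G$ with $2$'s on the diagonal. Every resolving set of $\mathbf A^*$ resolves $G$, and $\beta(\mathbf A^*)=\beta(G)$ when $G$ has diameter at most two [19, Section 2].

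Let $G\sim\mathrm{SBM}(n;C,P)$, where $C$, $P$, and the number $c$ of communities may all depend on $n$. Let $s$ be the size of the smallest community, and define
$$\sigma(i,j):=2P(i,j)\big(1-P(i,j)\big),\qquad\bar\sigma:=\max_{i,j}\sigma(i,j),\qquad\rho:=\frac{-\ln(1-\bar\sigma)}{\bar\sigma},$$
with $\rho:=1$ if $\bar\sigma=0$. Since $\bar\sigma\le1/2$, we have $1\le\rho\le2\ln2$. Also $1-\sigma(i,j)\ge e^{-\rho\sigma(i,j)}$ for all $i,j$.

For distinct nodes $u\in V_i$, $v\in V_j$, and $r\in V_l$, direct expansion gives
$$\mathbb P\big(\mathbf A^*(u,r)\ne\mathbf A^*(v,r)\big)=\frac{\sigma(i,l)+\sigma(j,l)}2+\big(P(i,l)-P(j,l)\big)^2.\tag{5.1}$$

The pair version of SPLIT loses a logarithmic factor relative to $\beta_f$. Our next result shows that, when communities are large, every resolving set must lose a comparable factor.

**Lemma 5.1.** *Let $k=k(n)$ be a positive integer such that $\beta(\mathbf A^*)\le k$ with high probability and $\Lambda:=\ln\big(s/(k\ln n)\big)\to\infty$. Then, with high probability,*
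$$\beta_f(\mathbf A^*)\le(1+o(1))\frac{\rho}{2\Lambda}\,\beta(\mathbf A^*).$$

*Proof.* Put $\Lambda':=\Lambda-5$. Call $R\subseteq V$ *adequate* if
$$\sum_l|R\cap V_l|\,\sigma(i,l)\ge2\Lambda'/\rho\qquad\text{for every }i.$$
This property does not depend on the random edges. We first show that, with high probability, every resolving set of size at most $k$ is adequate.

Fix $R$ with $|R|\le k$ that violates the condition at $i$. Restricted to $R$, the rows in $V_i\setminus R$ are independent with a common law $\pi$. Two of them agree with probability
$$\chi:=\sum_x\pi(x)^2=\prod_l\big(1-\sigma(i,l)\big)^{|R\cap V_l|}\ge e^{-2\Lambda'}.$$
Consider a group of $d:=\lceil20/\sqrt\chi\rceil$ such rows. Let $Y$ count its agreeing pairs, and put $z:=d\sqrt\chi\ge20$. Then $\mathbb E\,Y\ge z^2/3$. Since $\sum_x\pi(x)^3\le\chi^{3/2}$, we also have $\operatorname{Var}Y\le\mathbb E\,Y+z^3$. Chebyshev's inequality gives
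$$\mathbb P(Y=0)\le3/z^2+9/z<1/2.$$

Now $d\le21e^{\Lambda'}\le s/(7k\ln n)$ and $k=o(s)$. For large $n$, the set $V_i\setminus R$ therefore contains at least $5k\ln n$ disjoint groups. Hence $R$ resolves $\mathbf A^*$ with probability at most $2^{-5k\ln n}\le n^{-3k}$. There are at most $n^{2k}$ choices of $R$, which proves the claim.

Fix a smallest adequate set $R_0$, chosen without reference to the edges. By the claim, for large $n$ it exists and has at most $k$ nodes, and $|R_0|\le\beta(\mathbf A^*)$ with high probability. Spread it evenly within communities by setting $y_r:=|R_0\cap V_l|/|V_l|$ for $r\in V_l$. Then $\sum_ry_r=|R_0|$ and $y_r\le k/s$.

For $u\ne v$, let $Y_{uv}$ be the total $y$-weight of the columns that distinguish them. Columns $u$ and $v$ always do, and the others do so independently. By (5.1) and adequacy, $\mathbb E\,Y_{uv}\ge2\Lambda'/\rho$. Apply Chernoff's inequality with $\eta:=e^{-\Lambda/2}$:
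$$\mathbb P\Big(Y_{uv}<(1-\eta)\frac{2\Lambda'}\rho\Big)\le\exp\Big(-\frac{\eta^2\Lambda's}{\rho k}\Big)=n^{-\Lambda'/\rho}=o(n^{-2}).$$
So, with high probability, $\rho y/\big(2(1-\eta)\Lambda'\big)$ is a feasible fractional solution. Its total weight gives the lemma. $\square$

To obtain a condition on the parameters alone, let $\sigma_*:=\min_i\max_l\sigma(i,l)$.

**Corollary 5.2.** *Fix $0<\nu\le1$ and $0<\varepsilon\le1/4$, and suppose that $s\sigma_*/c\ge n^{\nu-o(1)}$. With high probability over $G$, the pair version of SPLIT, run on $\mathbf A^*$, returns a resolving set $R$ of $G$ with*
$$|R|\le\big(1+4\varepsilon+o(1)\big)\frac\rho\nu\,\beta(\mathbf A^*)$$
*in expected time $O_{\varepsilon,\nu}\big(n\beta(\mathbf A^*)\big)$.*

*Proof.* Let $k:=c\lceil3\ln n/\sigma_*\rceil$. The hypothesis gives $\Lambda\ge(\nu-o(1))\ln n$, and in particular $k\le s$ for large $n$. For each $i$, take $\lceil3\ln n/\sigma_*\rceil$ nodes from a community $l$ that maximizes $\sigma(i,l)$. By (5.1), the union of these sets fails to distinguish a given pair with probability at most $n^{-3}$. Thus $\beta(\mathbf A^*)\le k$ with high probability. The result now follows from Lemma 5.1 and the bounds in terms of $\beta_f$ in Theorem 3.2. $\square$

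For example, take a fixed number of communities of linear size and a fixed $P$ with entries in $(0,1)$. Then $\nu=1$, and the diameter is two with high probability [19, Section 3]. For small $\varepsilon$, SPLIT finds a resolving set of size at most $1.39\,\beta(G)$ in expected time $O(n\log n)$, which is sublinear in the number of edges. If instead $\nu=1$ and $\max_{i,j}P(i,j)\to0$, then $\rho\to1$ and the ratio can be made arbitrarily close to one. With fixed probabilities within and between communities, the ratio stays bounded for as many as $n^{0.49}$ communities of equal size. In none of these cases does the algorithm receive or estimate $C$ or $P$.

## 6. Conclusion and Future Directions

The approximation guarantee of the ICH requires neither the full distance matrix nor cubic time. It can be approached on every network with $O(\beta\log n)$ searches (Corollary 3.3), and that many are necessary (Theorem 4.1). The resulting running time has the optimal exponent on sparse graphs under the $k$-Cycle Hypothesis (Theorem 4.3). On block models with large communities the ratio improves to a constant, although the communities are never identified (Corollary 5.2).

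We do not know whether the sample size in the sharp version can be made polynomial in $1/\varepsilon$. Also, when the diameter exceeds two, Corollary 5.2 compares the output with $\beta(\mathbf A^*)$ and not with $\beta(G)$. An analogue of Lemma 5.1 for geodesic distances would extend the constant ratio to sparser block models. Finally, our results are theoretical. The pair version is the natural candidate for experiments, and its certificate $L$ would show how far a computed set can be from optimal on networks too large for exact methods.
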